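# Upper and Lower Bounds on the Largest Accuracy Gain from Context in String Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**—A language model improves symbol accuracy only through neighbouring observations, which suffer the same noise as the symbol to be classified. This work asks how large the improvement can be. The setting is *Bayes* classification of strings of length $N$ over $C$ classes, with an arbitrary prior and one memoryless observation model for all positions. Context is shown to multiply the position-averaged accuracy by at most $C^{1-1/N}$. The gain is therefore at most $1-C^{1/N-1}$, which is attained if and only if $C$ is an $N$-th power. For two classes, the largest gain is found exactly. For all $C$ and $N$, its distance from the trivial ceiling $1-1/C$ is determined up to absolute constants, with exact asymptotics in two regimes. For stationary priors, the underlying inequalities characterize how accuracy can depend on the selected context, up to factors depending on the window size only. Finally, the known *Gini* bounds for context reduction are shown never to be attained outside their trivial segment, and to become tight as $C$ or $N$ grows.

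## 1 Introduction

Schlüter, Beck and Ney [9] bound the *Bayes* accuracy gained from a feature in terms of the *Gini* difference. Their bounds carry over to the context of a symbol in a string, and they allow every gain up to $1-1/C$. Simulations in [9] suggest that the bounds are no longer tight in this case.

Context is indeed not an arbitrary feature. If the observations are clean, context is not needed. If they are uninformative, it cannot be read. This raises the question studied here: *what is the most that any language model can gain, under the observation model most favourable to it?* The conflict between needing and reading the context has a precise price. For two classes and two positions, the answer is $3-2\sqrt2\approx0.172$ instead of $1/2$. For $C=q^N$ classes, it is $1-q/C$ instead of $1-1/C$.

Earlier analyses of context concern a given model. Chu [6] bounds the error of contextual recognition with two classes. Christensen, Irle and Willert [5] study how the risk in a hidden *Markov* model saturates as preceding observations are added.

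The closest results come from quantitative information flow. Observing a channel $W$ multiplies the probability of a correct guess by at most $M=\sum_x\max_cW(x|c)$ [4]. This extends to secrets that are merely correlated with the channel input [1], with refinements for known marginals [3]. The analogous sum of minima limits the reduction of a cost [8]. These are bounds for a given channel, and they are used in Theorem 3. With uniform class marginals, $M$ is $C$ times the context-free accuracy, and the inequality of Theorem 2 follows from them. With general marginals, $M$ can be larger than this by a factor of order $C$, and a different argument is needed.

For unrestricted features, Cover and Van Campenhout [7] showed that monotonicity is the only constraint on how feature subsets are ordered by *Bayes* error. Theorem 6 gives a quantitative counterpart for contexts, where the number of classes imposes one further family of constraints.

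Sec. 2 fixes the notation. Sec. 3 proves the basic bounds and the exact cases, and Sec. 4 treats general $C$ and $N$. Sec. 5 extends the results to context selection. Sec. 6 returns to the *Gini* bounds, and Sec. 7 concludes.

## 2 Context Gain: Definitions

The setting is that of [9, Sec. 8]. There are $C\ge2$ classes, $N\ge2$ positions, and a finite observation set of arbitrary size. A *model* is a distribution

$$pr(c_1^N,x_1^N)=pr(c_1^N)\prod_{n=1}^N W(x_n|c_n).$$

The prior is arbitrary, and $W$ does not depend on the position. Marginals of the class in position $i$ are written $pr_i$. For a set $S$ of positions containing $i$, the *Bayes* accuracy in position $i$ based on the observations $x_S$ is

$$A_i(S)=\sum_{x_S}\max_c pr_i(c,x_S).$$

The accuracies without and with context are $\tilde A_i=A_i(\{i\})$ and $A_i^*=A_i(\{1,\dots,N\})$. Their difference is $\Delta A_i=A_i^*-\tilde A_i$. Averages over $i$ are denoted by $\tilde A$, $A^*$ and $\Delta A$. The symbol error rates are $\tilde E=1-\tilde A$ and $E^*=1-A^*$.

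The largest gain and its distance from the trivial ceiling are

$$\Gamma(C,N)=\sup\Delta A,\qquad \delta(C,N)=1-\frac1C-\Gamma(C,N),$$

where the supremum is over all models. Since classes may be left unused, $\Gamma$ is non-decreasing in $C$.

## 3 Context Gain: Bounds and Proofs

Two lemmas are needed. For each position $n$, define

$$Q_n(x)=\frac{\max_c pr_n(c)W(x|c)}{\tilde A_n},\qquad w_n(c)=\frac{pr_n(c)}{\tilde A_n},\qquad t_n=C-\frac1{\tilde A_n}.$$

The distribution $Q_n$ is familiar from the meta-converse in hypothesis testing [11].

**Lemma 1.** *It holds that $w_n(c)W(x|c)\le Q_n(x)$, $\;w_n(c)\le1$, and $\sum_c(1-w_n(c))=t_n$. Furthermore,*

$$\sum_x\max_cW(x|c)\le1+t_n,\qquad \sum_x\min_cW(x|c)\ge1-t_n.$$

*Proof:* The first inequality holds by definition, and summing it over $x$ gives the second. The identity follows from $\sum_cw_n(c)=1/\tilde A_n$. For every class $c'$,

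$$Q_n(x)-\sum_c\big[Q_n(x)-w_n(c)W(x|c)\big]\le W(x|c')\le Q_n(x)+\sum_c(1-w_n(c))W(x|c).$$

Summed over $x$, the outer expressions give $1-t_n$ and $1+t_n$. □

**Lemma 2.** *For every $\alpha\in(0,1]$ there is a model with*

$$\tilde A=\frac1{1+(C-1)\alpha},\qquad E^*\le(C-1)\alpha^N.$$

*For $C=2$, it satisfies $E^*\le\alpha^N/(1+\alpha)$.*

*Proof:* Let the strings be constant, with class probabilities $(1,\alpha,\dots,\alpha)/Z$, where $Z=1+(C-1)\alpha$. An observation is a list of classes. It always contains class 1 and the true class, and it contains each other class independently with probability $\alpha$. For every $c\in x$,

$$pr_n(c)W(x|c)=\alpha^{|x|-1}(1-\alpha)^{C-|x|}/Z.$$

Summing over all lists containing class 1 gives $\tilde A=1/Z$.

With context, decide for a class other than 1 that lies in all $N$ lists, or for class 1 if there is none. An error requires a wrong class other than 1 to lie in all lists. This has probability at most $(C-1)\alpha^N$, and probability $\alpha^N/Z$ if $C=2$. □

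### 3.1 Upper Bound for the Average Accuracy

**Theorem 1.** *Let $i\in S\subseteq T$ and $k=|T\setminus S|$. Then every model satisfies*

$$A_i(T)^{k+1}\le A_i(S)\prod_{n\in T\setminus S}C\tilde A_n. \tag{1}$$

*Proof:* Let $U=T\setminus S$, and let $\hat c(x_S,x_U)$ be a *Bayes* rule for position $i$. Define

$$\sigma(c,x_S)=\sum_{x_U:\ \hat c(x_S,x_U)=c}\ \prod_{n\in U}Q_n(x_n).$$

This is a randomized decision rule that uses $x_S$ only. Hence the random variable $\sigma=\sigma(c_i,x_S)$ satisfies $\mathbb E\sigma\le A_i(S)$. Also,

$$\mathbb E\big[1/w_n(c_n)\big]=\tilde A_n\cdot|\{c:pr_n(c)>0\}|\le C\tilde A_n.$$

Let $s$ be the conditional probability that $\hat c$ is correct, given $c_1^N$ and $x_S$. By Lemma 1, $s\le\sigma/\prod_{n\in U}w_n(c_n)$ almost surely. Therefore

$$\begin{aligned}
A_i(T)=\mathbb Es&\le\mathbb E\,s^{1/(k+1)} &&\text{(since } s\le1)\\
&\le\mathbb E\Big[\sigma\prod_{n\in U}\frac1{w_n(c_n)}\Big]^{1/(k+1)}\\
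&\le\Big(A_i(S)\prod_{n\in U}C\tilde A_n\Big)^{1/(k+1)} &&\text{(Hölder's inequality)},
\end{aligned}$$

where the power in the second line is taken inside the expectation. □

**Theorem 2.** *Every model satisfies*

$$A^*\le C^{1-1/N}\tilde A\qquad\text{and}\qquad\Delta A\le1-C^{1/N-1}. \tag{2}$$

*A model with equality in the second bound exists if and only if $C=q^N$ for an integer $q$.*

*Proof:* Apply Theorem 1 with $S=\{i\}$ and all positions in $T$. With the inequality of arithmetic and geometric means,

$$A_i^*\le C^{1-1/N}\Big(\prod_n\tilde A_n\Big)^{1/N}\le C^{1-1/N}\tilde A \tag{3}$$

for every $i$. This gives the first bound. It implies $\Delta A\le A^*(1-C^{1/N-1})$, and hence the second.

For $C=q^N$, equality is reached as follows. The classes are the $N$-tuples of $q$-ary digits, and the observation is the first digit. Draw $z_1^N$ uniformly and put $c_n=(z_n,z_{n+1},\dots,z_{n+N-1})$, with cyclic indices. This is a stationary bigram prior, with $\tilde A=q^{1-N}$ and $A^*=1$.

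Conversely, assume equality. Then $A_i^*=1$ for all $i$, and (3) forces $\tilde A_n=C^{1/N-1}$ for all $n$. Thus every step in the proof of Theorem 1 is an equality. In particular:

- every class has positive probability in each position $n\ne i$;
- $\sigma=\prod_{n\ne i}w_n(c_n)$ almost surely;
- $\sigma$ is almost surely proportional to each $1/w_n(c_n)$, $n\ne i$.

The last two facts make $\sigma^N$ constant, and therefore each $w_n(c_n)$ is constant. Since $i$ is arbitrary, all marginals are uniform, $w_n\equiv C^{-1/N}$, and all $Q_n$ equal one distribution $Q$.

Let $\mathcal X_c$ be the support of $W(\cdot|c)$. By Lemma 1, it lies in the support of $Q$, and $Q(\mathcal X_c)\ge C^{-1/N}$. For each value of $c_1$, choose one string of positive probability and form the box $\mathcal X_{c_1}\times\dots\times\mathcal X_{c_N}$. These $C$ boxes are disjoint because $A_1^*=1$, and each has $Q^N$-measure at least $1/C$. They therefore partition the support of $Q^N$, and $Q(\mathcal X_c)=C^{-1/N}$ for all $c$. Fixing $x_2^N$ yields a partition of the support of $Q$ into sets of measure $C^{-1/N}$. Hence $C^{1/N}$ is an integer. □

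### 3.2 Upper Bound for a Single Position

A single position can gain more than the average, because the other positions may be spent on signalling. Let $k_*\in(1,C)$ be the unique solution of $k=(C+1-k)^{N-1}$.

**Theorem 3.** *Every model satisfies*

$$A_i^*\le(1+t_i)^{N-1}\tilde A_i, \tag{4}$$

$$1-A_i^*\ge(1-t_i)^{N-1}(1-\tilde A_i)\qquad\text{if }t_i\le1. \tag{5}$$

*Consequently, $\Delta A_i\le1-1/k_*$. This is attained whenever $C=m^{N-1}+m-1$ for an integer $m\ge2$.*

*Proof:* For all $c$ and $x_1^N$,

$$pr_i(c,x_i)\prod_{n\ne i}\min_{c'}W(x_n|c')\le pr_i(c,x_1^N)\le pr_i(c,x_i)\prod_{n\ne i}\max_{c'}W(x_n|c').$$

Insert the upper estimate into $A_i^*$, and the lower one into $1-A_i^*=\sum_{x_1^N}\min_c\sum_{c'\ne c}pr_i(c',x_1^N)$. Lemma 1 then gives (4) and (5).

Put $k=1/\tilde A_i$. If $k\le k_*$, then $\Delta A_i\le1-1/k_*$ is immediate. Otherwise, (4) gives

$$\Delta A_i\le\frac{(C+1-k)^{N-1}-1}{k}\le\frac{k_*-1}{k_*}.$$

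For equality, consider the following *marker model* with an integer $k$ and $m=C+1-k$. The classes $1,\dots,k$ all emit the same observation. Each of the other $m-1$ classes emits an observation of its own. The context positions can then carry any of $m^{N-1}$ messages without error. If $k=m^{N-1}$, let $c_i$ be uniform on $\{1,\dots,k\}$ and use it as the message. □

For example, $C=5$ and $N=3$ are the parameters of [9, Fig. 7]. The largest gain in one position is then exactly $3/4$, or $15/16$ in the normalization used there.

### 3.3 Exact Solution for Two Classes

**Theorem 4.** *For $C=2$, every model satisfies*

$$E^*\ge\frac{\tilde E^N}{(1-\tilde E)^{N-1}},$$

*and equality is possible for every $\tilde E\in[0,\frac12]$. Hence*

$$\Gamma(2,N)=\max_{0\le\alpha\le1}\frac{\alpha-\alpha^N}{1+\alpha}.$$

*Proof:* Here $1-t_i=(1-\tilde A_i)/\tilde A_i$, so (5) is the claimed bound in position $i$. Its right-hand side is convex in the error, being a product of non-negative increasing convex functions. *Jensen*'s inequality transfers the bound to the average.

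With $\alpha=\tilde E/(1-\tilde E)$, the bound reads $E^*\ge\alpha^N/(1+\alpha)$. It is met by the model of Lemma 2, and the case $\tilde E=0$ is trivial. □

## 4 The Largest Gain for General $C$ and $N$

For long strings, Theorem 2 gives only $\delta\ge(\ln C)/(CN)$. The true distance is larger, since a weak observation model also leaves confusions between whole strings. The next lemma quantifies this. Its division of the positions into two groups follows the idea of the straight-line bound of Shannon, Gallager and Berlekamp [10].

Fix a position $j$, and write $Q,w,t$ for $Q_j,w_j,t_j$. Put $d(c)=1-w(c)\le t$. For a set $S$ of positions, with complement $\bar S$, let $D_S=\sum_{n\in S}d(c_n)$.

**Lemma 3.** *Assume $t<\frac12$, and put $\kappa=1/(1-2t)$. For $L_1,L_2\ge0$, let $\mathcal G$ be the set of strings with $D_S\le L_1$ and $D_{\bar S}\le L_2$. Then*

$$E^*\ge\tfrac12e^{-\kappa L_2}\big(pr(\mathcal G)-e^{\kappa L_1}\tilde A\big).$$

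*Proof:* Since $w>0$, all observations lie in the support of $Q$. Define $f_c(x)=w(c)W(x|c)/Q(x)\in[0,1]$. From $f_cf_{c'}\ge f_c+f_{c'}-1$,

$$\sum_xQ(x)f_c(x)f_{c'}(x)\ge1-d(c)-d(c').$$

Take two strings in $\mathcal G$, labelled such that $\prod_{n\in\bar S}w(c_n)\ge\prod_{n\in\bar S}w(c_n')$. Under either string, the probability of $x_{\bar S}$ is at least

$$\prod_{n\in\bar S}\frac{Q(x_n)f_{c_n}(x_n)f_{c_n'}(x_n)}{w(c_n)}.$$

The two distributions of $x_{\bar S}$ therefore have a common part of mass at least

$$\prod_{n\in\bar S}\frac{1-d(c_n)-d(c_n')}{1-d(c_n)}\ge\prod_{n\in\bar S}e^{-\kappa d(c_n')}\ge e^{-\kappa L_2}=:\omega.$$

Now fix a *Bayes* rule for position $i$, and fix $x_S$. Call a string in $\mathcal G$ *safe* if its error probability over $x_{\bar S}$ is below $\omega/2$. For two strings that differ in position $i$, these error probabilities sum to at least $\omega$. Thus all safe strings have the same class $\phi(x_S)$ in position $i$. If none is safe, choose $\phi(x_S)$ arbitrarily. It follows that

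$$1-A_i^*\ge\frac\omega2\,\Pr\big(c_1^N\in\mathcal G,\ c_i\ne\phi(x_S)\big).$$

Since $1/w(c)\le e^{\kappa d(c)}$, Lemma 1 gives $\prod_{n\in S}W(x_n|c_n)\le e^{\kappa L_1}\prod_{n\in S}Q(x_n)$ on $\mathcal G$. Hence

$$\Pr\big(c_1^N\in\mathcal G,\ c_i=\phi(x_S)\big)\le e^{\kappa L_1}\max_cpr_i(c)\le e^{\kappa L_1}\tilde A_i.$$

Combining the two estimates and averaging over $i$ completes the proof. □

**Theorem 5.**

*(a) For fixed $N$ and $C\to\infty$, $\ \delta(C,N)=(1+o(1))\,C^{1/N-1}$.*

*(b) For fixed $\eta>0$ and $N\to\infty$, uniformly in $2\le C\le N^{1-\eta}$,*

$$\delta(C,N)=(1+o(1))\,\frac{C-1}{C^2}\cdot\frac{\ln(C^2N)}{N}.$$

*(c) There are absolute constants $K_1,K_2>0$ such that, for all $C,N\ge2$,*

$$K_1\,\frac{(CN)^{1/N}-1}{C}\le\delta(C,N)\le K_2\,\frac{(CN)^{1/N}-1}{C}.$$

*Proof of (a):* Theorem 2 and monotonicity in $C$ give

$$\frac{C^{1/N}-1}{C}\le\delta\le\lfloor C^{1/N}\rfloor^{1-N}. \tag{6}$$

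*Proof of (b), upper bound:* Use Lemma 2 with $\alpha^N=1/(C^2N)$. Since $1+(C-1)\alpha\ge C\alpha$, for all $C$ and $N$,

$$\delta\le\frac{C-1}{C^2}\Big(\frac1\alpha-1\Big)+(C-1)\alpha^N=\frac{C-1}{C^2}\Big((C^2N)^{1/N}-1+\frac1N\Big). \tag{7}$$

This has the stated asymptotic form.

*Proof of (b), lower bound:* Put $\epsilon=C\tilde A-1\ge0$. Suppose that, for some $\theta\in[\frac12,1)$, there is a sequence of models with $N\to\infty$, $C\le N^{1-\eta}$ and

$$1-\frac1C-\Delta A=\frac\epsilon C+E^*\le\theta\,\frac{C-1}{C^2}\cdot\frac{\ln(C^2N)}N.$$

Then

$$N\epsilon\le\theta\,\frac{C-1}C\ln(C^2N)\qquad\text{and}\qquad E^*\le\frac{3\ln N}{CN}. \tag{8}$$

Choose $j$ with $\tilde A_j\le\tilde A$. This gives $t\le\epsilon/\tilde A\le C\epsilon\le3N^{-\eta}\ln N$. Let $D=\sum_{n=1}^Nd(c_n)$. Since $pr_n(c)\le\tilde A_n$ and $\sum_cd(c)=t$,

$$\mathbb ED\le N\tilde At\le N\epsilon.$$

Fix $\theta'\in(\theta,1)$, and put

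$$L=\theta'\ln(C^2N),\qquad\beta=\tfrac12(1-\theta/\theta'),\qquad\ell=\ln(1+\beta C/2).$$

Note that $\ell\le\ln C\le L$. By *Markov*'s inequality and (8),

$$\Pr(D\le L)\ge1-\frac{\theta}{\theta'}\cdot\frac{C-1}{C}\ge\frac1C+\beta.$$

Draw $S$ by including each position independently with probability $\ell/L$. For a fixed string with $D\le L$, the sums $D_S$ and $D_{\bar S}$ have means at most $\ell$ and $L-\ell$, and variances at most $tL$. Put $\xi=N^{-\eta/3}$, so that $tL/\xi^2\to0$. By *Chebyshev*'s inequality and averaging over strings, some fixed $S$ gives

$$pr(\mathcal G)\ge\frac1C+\beta-o(1)\qquad\text{for } L_1=\ell+\xi,\quad L_2=L-\ell+\xi.$$

Since $tL\to0$ and $\epsilon\to0$,

$$e^{\kappa L_1}\tilde A=\frac1C+\frac\beta2+o(1),\qquad e^{-\kappa L_2}=(1-o(1))\,e^{\ell-L}.$$

Lemma 3 and $e^\ell\ge\beta C/2$ now yield

$$E^*\ge(1-o(1))\,\frac{\beta^2}8\cdot\frac{(C^2N)^{1-\theta'}}{CN}.$$

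This contradicts (8) for large $N$.

*Proof of (c):* Put $\rho=(CN)^{1/N}$, and note that $N^{1/N}<3/2$.

If $C\le2^N$, then $1+1/N\le\rho\le3$. In this case (7) gives

$$C\delta\le\rho^2-1+1/N\le5(\rho-1).$$

If $C>2^N$, let $q=\lceil C^{1/N}\rceil$ and $k=\lfloor C/q\rfloor\le q^{N-1}$. Use classes $(z,h)$, with an observed $q$-ary digit $z$ and a hidden residue $h$ modulo $k$. Draw $z_1^N$ uniformly. Let $h_n$ be the residue of the number with digits $z_{n+1},\dots,z_{n+N-1}$, with cyclic indices. Then $A^*=1$, and

$$\delta\le\tilde A\le\frac2k\le\frac{4q}C\le\frac{6C^{1/N}}C\le\frac{12(\rho-1)}C.$$

For the lower bound, first let $C\ge\sqrt N$. Then $N^{1/N}-1\le3(\ln C)/N\le3(C^{1/N}-1)$, and (6) gives

$$\rho-1=N^{1/N}(C^{1/N}-1)+N^{1/N}-1\le\tfrac92\,C\delta.$$

For $C<\sqrt N$ and large $N$, the claim follows from (b). Finitely many pairs remain, and for these $\delta>0$ by (6). □

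## 5 Extension to Context Selection

Theorem 1 also restricts how the gain can be distributed over the context. Consider a stationary class process on the integers, and a window $\Lambda$ of $N$ positions containing $0$. For $0\in S\subseteq\Lambda$, write $A(S)=A_0(S)$.

A family of numbers $(a_S)$, indexed by these sets, is called *$C$-admissible* if, for all $S\subseteq T$ and $k=|T\setminus S|$,

$$\frac1C\le a_S\le a_T\le1\qquad\text{and}\qquad a_T^{k+1}\le a_S\,\big(Ca_{\{0\}}\big)^k. \tag{9}$$

These conditions are complete up to constant factors. The construction showing this is a linear ramp scheme in the sense of secret sharing [2].

**Theorem 6.** *The accuracies $A(S)$ of a stationary model with $C$ classes are $C$-admissible. Conversely, for every $C$-admissible family there is a stationary model with at most $2^{N+2}C$ classes such that*

$$2^{-N}a_S\le A(S)\le2^Na_S\qquad\text{for all }S.$$

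*Proof:* The first claim follows from Theorem 1 and monotonicity. For the converse, one component is built for each set $T$ with $0\in T\subseteq\Lambda$. Put

$$a=a_{\{0\}},\qquad q=Ca/a_T\ge1,\qquad b=\lceil\log_2q\rceil,\qquad r=\lceil\log_2(a_T/a)\rceil.$$

There are binary $r\times b$ matrices $M_j$, $j\in T\setminus\{0\}$, such that every concatenation $M_U=[M_j]_{j\in U}$ satisfies

$$\operatorname{rank}M_U\ge\min(r,b|U|)-N$$

over $\mathbb F_2$. To see this, choose the matrices uniformly at random. A random binary matrix with no more columns than rows has a kernel of expected size at most 2. Apply this to $M_U$ or its transpose. Each rank condition then fails with probability at most $2^{-N}$, and there are at most $2^{N-1}$ conditions.

Let the $z_n\in\mathbb F_2^b$ be independent and uniform, and define

$$c_n=\Big(z_n,\ \sum_{j\in T\setminus\{0\}}M_jz_{n+j}\Big),\qquad x_n=z_n.$$

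This component is stationary and has at most $2^{b+r}\le4C$ classes. Given $x_S$, the hidden part of $c_0$ is uniform on a coset of the column space of $M_{T\setminus S}$. Its accuracy is thus $B_T(S)=2^{-\operatorname{rank}M_{T\setminus S}}$. Hence $B_T(T)=1$. By (9), applied to $S\cap T\subseteq T$,

$$B_T(S)\le2^N\max\Big\{\frac a{a_T},\ q^{-|T\setminus S|}\Big\}\le2^N\frac{a_{S\cap T}}{a_T}\le2^N\frac{a_S}{a_T}.$$

Now mix the components, using disjoint class and observation sets. Component $T$ receives probability $2^{-N}a_T$. The remaining probability goes to a component with $C$ independent uniform classes and a single observation, whose accuracy is $1/C\le a_S$.

Since $x_0$ identifies the component, the accuracies are mixed with the same weights. The term $T=S$ gives $A(S)\ge2^{-N}a_S$. Summing all terms gives $A(S)\le(2^{N-1}+1)a_S$. The number of classes is at most $(2^{N+1}+1)C$. □

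Applying the theorem to $a_S=C^{-\gamma_S}$ gives an exact statement about exponents. For a fixed window and $C\to\infty$, the possible limits $\gamma_S$ of $-\log_CA(S)$ form precisely the polytope

$$0\le\gamma_T\le\gamma_S\le1,\qquad\gamma_S-\gamma_T\le|T\setminus S|\,\big(1-\gamma_{\{0\}}+\gamma_T\big)\qquad(S\subseteq T).$$

## 6 Tightness of the *Gini* Bounds for Context Reduction

Write $p=pr_i(\cdot|x_i)$ and $p'=pr_i(\cdot|x_1^N)$. The *Gini* difference is

$$\Delta G_i=\mathbb E\|p'\|^2-\mathbb E\|p\|^2=\mathbb E\|p'-p\|^2.$$

Let $\mathcal K_{C,N}$ be the set of pairs $(\Delta G_i,\Delta A_i)$ over all models. It is proved in [9] that $\mathcal K_{C,N}\subseteq\mathcal R_C$, where

$$\mathcal R_C=\frac{C-1}C\big\{(g,a):0\le a\le1,\ a^2\le g\le\psi(a)\big\}.$$

Here $\psi(a)=a+\frac14$ for $a\le\frac12$, and $\psi(a)=2a-a^2$ otherwise.

**Theorem 7.**

*(a) No model attains a point of the boundary $g=\psi(a)$. No model attains a point of the boundary $g=a^2$ other than the origin.*

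*(b) If an integer $k$ satisfies $2\le k<k_*$, then $\mathcal R_k\subseteq\mathcal K_{C,N}$.*

*(c) The Hausdorff distance between $\mathcal K_{C,N}$ and $\mathcal R_C$ is $\Theta(C^{1/(N-1)-2})$ for fixed $N$ and $C\to\infty$. It is $\Theta((\ln N)/N)$ for fixed $C$ and $N\to\infty$.*

*Proof of (a):* Let $u$ be the uniform distribution and $e_c$ the point mass at $c$. Discard observations that no class emits. If $p$ has full support almost surely, then every class and every observation occurs in position $i$. Hence $W>0$, and $p'$ has full support as well.

The following fact is also used [9, Lemma 1]. A vector $v$ with zero sum satisfies $\|v\|^2\ge\frac C{C-1}v(c)^2$, with equality only if $v$ is a multiple of $e_c-u$.

Since $\psi(a)=\min_{0\le s\le1}\{sa+(1-s/2)^2\}$, a point with $g=\psi(a)$ satisfies

$$\mathbb EF(p')-\mathbb EF(p)=\frac{C-1}C\Big(1-\frac s2\Big)^2,\qquad F(p)=\|p\|^2-s\max_cp(c), \tag{10}$$

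for some $s\in[0,1]$. On the one hand, $F(p')\le(1-s)\max_cp'(c)\le1-s$. On the other hand, writing $\max_cp(c)=\frac1C+\frac{C-1}C\lambda$,

$$F(p)\ge\frac{1-s}C+\frac{C-1}C(\lambda^2-s\lambda)\ge\frac{1-s}C-\frac{C-1}C\cdot\frac{s^2}4.$$

The two extremes differ by exactly the right-hand side of (10), so both hold almost surely. Thus $p=\frac s2e_c+(1-\frac s2)u$ for some $c$, and both $p$ and $p'$ have full support. With full support, $F(p')=1-s$ forces $s=1$ and $p'=u$. Then $p=\mathbb E[p'|x_i]=u$, a contradiction.

For the other boundary, put $v=p'-p$. Then

$$\Delta A_i\le\mathbb E\max_cv(c)\le\sqrt{\tfrac{C-1}C}\ \mathbb E\|v\|\le\sqrt{\tfrac{C-1}C\Delta G_i}.$$

Equality with $\Delta G_i>0$ requires $v=\lambda(e_{c'}-u)$, with a constant $\lambda>0$ and a random class $c'$ that maximizes $p$. Since $\mathbb E[v|x_i]=0$, the class $c'$ is uniform given $x_i$. Hence $p=u$ almost surely. Then $W(x|c)$ does not depend on $c$, so $\Delta G_i=0$, a contradiction.

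*Proof of (b):* Let $u$ now be uniform on $k$ classes. For $\lambda\in[0,1]$ and $0\le\nu\le\mu\le1$, define a feature $y\in\{0,\dots,k\}$ as follows:

- The value $y=0$ has probability $1-\mu$ and class posterior $u$.
- A value $y=j\ge1$ has probability $(\mu-\nu)/k+\nu e_1(j)$ and class posterior $u+\lambda(e_j-u)$.

The class prior is $u+\lambda\nu(e_1-u)$. The *Gini* and accuracy differences of $y$ are therefore

$$\frac{k-1}k\big(\lambda^2(\mu-\nu^2),\ \lambda(\mu-\nu)\big).$$

The choice $\nu=0$ covers $a^2\le g\le a$. The choice $\lambda=1$ gives $g=a+\nu-\nu^2$ with $0\le\nu\le1-a$, and covers $a\le g\le\psi(a)$.

Since $k<k_*$, the marker model of Theorem 3 can carry at least $k+1$ messages. Let the context carry $y$. As $x_i$ is constant, every point of $\mathcal R_k$ is attained.

*Proof of (c), fixed $N$:* By Theorem 3, the corner $(1-\frac1C,1-\frac1C)$ has distance at least $1/k_*-1/C$ from $\mathcal K_{C,N}$. By (b) with $k=\lceil k_*\rceil-1$, every point of $\mathcal R_C$ has distance at most $\sqrt2\,(1/k-1/C)$.

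The number $m=C+1-k_*$ solves $m^{N-1}+m=C+1$. Hence $m=\Theta(C^{1/(N-1)})$ and $k_*\ge(C+1)/2$. Both bounds are thus of order $m/C^2$.

*Proof of (c), fixed $C$:* The distance of the corner from any attained point is at least

$$\Big(\tilde A_i-\frac1C\Big)+(1-A_i^*)\ge\frac{t_i}{C^2}+(1-A_i^*).$$

If $t_i\ge(\ln N)/(2N)$, the first term has at least the claimed order. Otherwise, (5) shows that the second term is $\Omega(N^{-1/2})$.

For the upper bound, draw $(c_i,y)$ as in (b), with $k=C$. Split the context into two blocks of at least $(N-2)/2$ positions each. Fill each block with a constant class, such that the pair of classes encodes $y$. This is possible since $C^2\ge C+1$.

Let $W$ reveal the class with probability $\varepsilon=4(\ln N)/N$ and erase it otherwise. The erasure pattern is observed and is independent of the classes. Hence $\Delta G_i$ and $\Delta A_i$ are averages, over patterns, of numbers in $[0,1]$. They take their target values whenever position $i$ is erased and each block contains a revealed position. This fails with probability at most

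$$\varepsilon+2(1-\varepsilon)^{(N-2)/2}=O((\ln N)/N).\qquad\square$$

## 7 Conclusions & Outlook

When all positions share one memoryless observation model, context multiplies the average *Bayes* accuracy by at most $C^{1-1/N}$. The largest gain was found exactly for $C=2$ and for $C=q^N$. In general, it falls short of $1-1/C$ by an amount of order $((CN)^{1/N}-1)/C$. For stationary priors, the inequalities (9) describe how accuracy can depend on the selected context, up to factors depending on the window size.

The loss of tightness observed in [9] is thereby proved for all $C$ and $N$. At the same time, it vanishes as either parameter grows. In particular, the *Gini* threshold $1/4$ of [9] cannot be lowered uniformly in $C$, or uniformly in $N$.

These are worst-case results, and the extremal priors are codes rather than models of natural language. The exact value of $\Gamma(C,N)$ in the remaining cases is left open, as is the exact boundary of $\mathcal K_{C,N}$. Strings with unknown alignment are not covered.
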